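# Fastest-Convergent Federated Learning: The Optimal Number of Rounds under Gradient Dissimilarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedProx and FOLB are analyzed for local losses that have $L$-Lipschitz gradients, Hessians bounded below by $-\sigma$, and gradients at most $B$ times as long as the global gradient. With initial loss gap $\Delta$, their guarantees give an $\varepsilon$-stationary point in $O(LB^2\Delta/\varepsilon^2)$ communication rounds. We determine the best possible rate under the same assumptions. With $K$ devices per round, it is
$$\Theta\Big(\big(1+\tfrac BK\big)\min\{\sigma B,\sqrt{\sigma L}\}\,\frac{\Delta}{\varepsilon^2}\Big),$$
provided that $B$ exceeds an absolute constant, the network has at least $B^2$ devices, and $\varepsilon$ is small. No logarithmic factors are hidden. The rate is attained by FedEnv, an algorithm that samples devices uniformly and keeps the FedProx local problem. The lower bound covers randomized algorithms with exact local solvers and any device selection rule, even one that knows all the losses.

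**Index Terms.** Federated learning, round complexity, gradient dissimilarity, weak convexity, lower bounds.

## I. Introduction

Federated learning trains one model on data held by many devices, of which only a few can be contacted in each round. Since communication is slow, the main measure of speed is the number of rounds.

Nguyen et al. [1] proposed to reduce this number by favoring devices whose gradients align with the global gradient. Their main theorem bounds the loss decrease of the resulting algorithm, FOLB, in one round. In the worst case the guaranteed decrease is of order $\|\nabla f\|^2/(LB^2)$. It does not grow with the number $K$ of participating devices, and it does not improve when the losses are nearly convex. The bound is called near-optimal relative to other selection distributions in the same inequality, which leaves open what other algorithms can do.

In this paper we show that the factor $LB^2$ can be replaced by
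$$\mathcal L:=\Big(1+\frac BK\Big)\min\{\sigma B,\sqrt{\sigma L}\},\tag{1}$$
and by nothing of smaller order.

### A. Outline and Summary of Contributions

- We show that, for a proximal parameter of order $\sigma B^2$, the FedProx local problems define a smooth surrogate of the global loss. A single gap function of this surrogate controls both stationarity and sampling noise (Section III-A).
- We propose FedEnv, which needs $O(\mathcal L\Delta/\varepsilon^2)$ rounds plus a term independent of $\varepsilon$. Neither term depends on the size of the network (Sections III-B and III-C).
- We prove that $\Omega(\mathcal L\Delta/\varepsilon^2)$ rounds are necessary, however the devices are selected (Section IV).

### B. Related Work

FedAvg was introduced in [2]. FedProx [3] added a proximal term and was analyzed under $B$-dissimilarity, which is known elsewhere as strong growth. The best earlier rate we know under this condition that is independent of the number $N$ of devices is $O(L(1+B^2/K)\Delta/\varepsilon^2)$. It follows by applying [4] to an average of $K$ gradients. Analyses of FedProx and FedAvg without dissimilarity assumptions [5], [6] give $O(\varepsilon^{-4})$ rounds under partial participation.

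For finite sums, methods built on the SARAH estimator [7] need $O(N+\sqrt N L\Delta/\varepsilon^2)$ gradients [8], [9]. Weak convexity is exploited in [10], with $\tilde O((N\sigma+\sqrt{N\sigma L})\Delta/\varepsilon^2)$ gradients, and in [11]. Lower bounds appear in [12], [13]. Recently, Peng, Tang and Jia [14] proved that the factor $\sqrt N$ is necessary for individually smooth losses. These results count oracle calls and do not impose $B$-dissimilarity. Round complexity has been studied for convex losses [15], under interpolation [16], and for non-convex losses with additive gradient and Hessian heterogeneity [17].

Our algorithm combines several known ideas:

- smoothing through local proximal steps [18], and viewing FedProx as a gradient method on Moreau envelopes [19];
- accelerated proximal-point methods and proximal stationarity measures for weakly convex functions [20], [21];
- minibatch acceleration with noise that shrinks with the loss gap [22];
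- recursive gradient estimation [7].

Our lower bound uses the gated chains and random embeddings of [12], the splitting of a chain into odd and even links of [15], [18], and the idea from [14] of spreading a hidden direction over all components. The new difficulty is to satisfy $B$-dissimilarity at every point, including near stationary points, while keeping every local Hessian between $-\sigma$ and $L$.

## II. Preliminaries and Modeling Assumptions

### A. System and Learning Model

Device $k\in\{1,\dots,N\}$ holds a twice continuously differentiable loss $F_k:\mathbb R^d\to\mathbb R$. We write $\operatorname{avg}_k$ for the mean over all devices, and $f=\operatorname{avg}_kF_k$. Training starts at $w^0=0$, where $f(w^0)-\inf f\le\Delta$. The goal is an output $\hat w$ with $\mathbb E\|\nabla f(\hat w)\|^2\le\varepsilon^2$. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

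### B. Federated Learning Algorithms

In FedProx and FOLB, a device that receives $w$ solves the local problem
$$w_k^+=\arg\min_x\Big\{F_k(x)+\frac\mu2\|x-w\|^2\Big\},\qquad\mu>\sigma.\tag{2}$$
We consider a much larger class of methods.

**Definition 1 (Federated algorithm).** In each round, at most $K$ devices are selected. The selection rule is arbitrary and may depend on the functions $F_1,\dots,F_N$. Each selected device receives the whole history of earlier rounds and makes at most $Q$ adaptive calls to its own loss. A call returns either the value and gradient at a point, or the solution of (2) for a chosen $w$ and $\mu>\sigma$.

The selections, calls and answers are appended to the history, and the output is a function of the final history. All choices may use a shared random seed. The budget $Q$ is arbitrary but does not depend on $d$.

### C. ML Model Assumptions

We use the assumptions of [1], with $0<\sigma\le L$ and $B\ge1$. Put $\kappa=L/\sigma$.

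**Assumption 1.** Each $\nabla F_k$ is $L$-Lipschitz.

**Assumption 2.** $\|\nabla F_k(w)\|\le B\|\nabla f(w)\|$ for all $k$ and $w$.

**Assumption 3.** $\nabla^2F_k(w)\succeq-\sigma I$ for all $k$ and $w$.

Assumption 3 always holds with $\sigma=L$. A fourth assumption in [1] lets a device stop solving (2) once the gradient of the local objective has shrunk by a factor $\gamma$. We work with $\gamma=0$ and discuss $\gamma>0$ in Section III-C.

Let $T^\star$ be the least number of rounds in which some federated algorithm meets the goal on every instance satisfying Assumptions 1–3, in every dimension.

**Technical approach.** The displacement $\mu(w-w_k^+)$ is the gradient of a smoothed local loss whose curvature is at most $\min\{L,\mu\}$. Dissimilarity makes the smoothing error harmless as soon as $\mu$ is of order $\sigma B^2$. Acceleration then takes the geometric mean of this curvature and $\sigma$, which gives the minimum in (1). Reusing gradient estimates across rounds reduces the cost of sampling to the factor $1+B/K$. The lower bound uses one construction for each of the terms $1$ and $B/K$.

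## III. FedEnv: Federated Learning on Local Envelopes

### A. A Surrogate Loss from Local Updates

Fix $\mu=64\sigma B^2$ and $\rho=2\sigma$. Let $G_k(w)$ be the optimal value of (2), and let $g=\operatorname{avg}_kG_k$. Then $G_k\le F_k$ and $\nabla G_k(w)=\mu(w-w_k^+)$. The eigenvalues of $\nabla^2G_k(w)$ are $\mu a/(\mu+a)$, where $a$ ranges over those of $\nabla^2F_k(w_k^+)$. Hence
$$-\rho I\preceq\nabla^2G_k\preceq\min\{L,\mu\}I.\tag{3}$$
For a point $w$, define
$$\bar w=\arg\min_x\{f(x)+\rho\|x-w\|^2\},\qquad\Gamma(w)=g(w)-\min_x\{g(x)+\rho\|x-w\|^2\}.$$
The next lemma takes the place of Assumption 2 for the functions $G_k$. All proofs are in the appendix.

**Lemma 1.** *Under Assumptions 1–3, every $w$ satisfies $g(w)\ge\inf f$ and*
$$\Gamma(w)\ge\frac{\|\nabla f(\bar w)\|^2}{32\sigma}+\frac{\operatorname{avg}_k\|\nabla G_k(w)\|^2}{4\mu}.$$

### B. Proposed FedEnv Algorithm

Set
$$\Lambda=\min\{L,\mu\}+2\rho,\quad q=\big\lceil\sqrt{\Lambda/\rho}\,\big\rceil,\quad J=\lceil B/q\rceil,\quad b=1000Jq^2,$$
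$$\theta=\min\Big\{\frac1q,\frac K{100q^2}\Big\},\qquad\eta=\frac{\theta^2}\rho.$$
All samples of devices are independent and uniform, with replacement. A sample of size $n$ takes $\lceil n/K\rceil$ rounds. Devices keep no state between rounds.

**Algorithm 1 (One epoch of FedEnv, started at $w_0$).**

1. Let $v_0$ be the mean of $\nabla G_k(w_0)$ over a sample of size $Jb$.
2. For $j=0,\dots,J-1$:
   - Set $x=z=w_j$. Repeat $\lceil4/\theta\rceil$ times, each time with a new sample $S$ of size $K$:
   $$y=\frac{x+\theta z}{1+\theta},\qquad u=v_j+2\rho(y-w_j)+\frac1K\sum_{k\in S}\big(\nabla G_k(y)-\nabla G_k(w_j)\big),$$
   $$x\leftarrow y-\eta u,\qquad z\leftarrow(1-\theta)z+\theta y-\frac\theta\rho u.$$
   - Set $w_{j+1}=x$. Obtain $v_{j+1}$ by adding to $v_j$ the mean of $\nabla G_k(w_{j+1})-\nabla G_k(w_j)$ over a sample of size $b$.
3. Return $w_J$, the starting point of the next epoch.

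FedEnv runs $\lceil1536\sigma\Delta/(J\varepsilon^2)\rceil$ epochs from $w^0$. It then picks $w$ uniformly among the points $w_0,\dots,w_{J-1}$ of all epochs.

In a final phase, it starts at $w$ and takes $\lceil(\log\kappa)/(\sigma\eta_0)\rceil$ stochastic gradient steps on $f+\rho\|\cdot-w\|^2$. Each step uses $K$ sampled gradients $\nabla F_k$ and the step size $\eta_0=\min\{1/(10L),\,\sigma K/(BL)^2\}$. The last iterate is the output $\hat w$.

### C. Convergence Rate

The following is our counterpart of the one-round bound of [1]. It concerns the surrogate loss and a whole epoch.

**Proposition 1.** *Under Assumptions 1–3, an epoch takes at most $CJ\mathcal L/\sigma$ rounds and satisfies*
$$\mathbb E\,g(w_J)\le g(w_0)-\frac1{384\sigma}\sum_{j=0}^{J-1}\mathbb E\|\nabla f(\bar w_j)\|^2.$$

The average decrease per round is therefore at least of order $\|\nabla f\|^2/\mathcal L$.

**Theorem 1.** *Under Assumptions 1–3, for all $N$, $K$ and $\varepsilon>0$, FedEnv returns $\hat w$ with $\mathbb E\|\nabla f(\hat w)\|^2\le\varepsilon^2$ in at most*
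$$C\Big(\frac{\mathcal L\Delta}{\varepsilon^2}+T_0\Big)\ \text{rounds},\qquad T_0=B+\Big(\kappa+\frac{\kappa^2B^2}K\Big)\log(2\kappa).$$
*Assumption 2 may be weakened to $\operatorname{avg}_k\|\nabla F_k\|^2\le B^2\|\nabla f\|^2$.*

**Comparison to FOLB [1].** Write $a_k=\langle\nabla f(w^t),\nabla F_k(w^t)\rangle$ and $\mu'=\mu-\sigma$. Theorem 2 of [1] asserts an expected decrease of at least
$$\frac1\mu\frac{\sum_ka_k^2}{\sum_k|a_k|}-B\Big(\frac{L(1+\gamma)}{\mu\mu'}+\frac\gamma\mu+\frac{BL(1+\gamma)^2}{2\mu'^2}\Big)\|\nabla f(w^t)\|^2.$$
Its proof replaces the expectation of a ratio by a ratio of expectations, so we use the statement only as a benchmark. When the $a_k$ are equal, the expression is at most $\|\nabla f(w^t)\|^2/(2LB^2)$ for every $\mu$ and $\gamma$. (Proposition 2 of [1] asserts a decrease that grows linearly in $K$. This cannot hold for identical devices, where the update does not depend on $K$.)

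| Method | Coefficient of $\Delta/\varepsilon^2$ in the number of rounds |
|---|---|
| FOLB [1] | $LB^2$ |
| Minibatch SGD [4] | $L(1+B^2/K)$ |
| FedEnv, $L\le\sigma B^2$ | $\sqrt{\sigma L}\,(1+B/K)$ |
| FedEnv, $L\ge\sigma B^2$ | $\sigma B\,(1+B/K)$ |

Even for $\sigma=L$, the dependence on $B$ drops from quadratic to linear. For $L\ge\sigma B^2$, the leading term does not depend on $L$.

**Inexact local solvers.** A $\gamma$-inexact solution of (2) perturbs $\nabla G_k(w)$ by at most $2\gamma\|\nabla F_k(w)\|$. For fixed samples, FedEnv consists of finitely many fixed linear combinations and evaluations of $2L$-Lipschitz gradients. Moreover, $\|\nabla F_k(w^0)\|\le B\sqrt{2L\Delta}$. By induction over these operations, the output moves by at most $\gamma$ times a number that depends only on $L,\sigma,B,K,\Delta,\varepsilon$.

Theorem 1 thus holds with $2\varepsilon$ in place of $\varepsilon$ for all $\gamma$ below a positive threshold. We do not optimize this threshold, since local gradient descent reaches it without communication.

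## IV. Optimality under Arbitrary Device Selection

### A. The Lower Bound

**Theorem 2.** *There are absolute constants $c,C>0$ such that, whenever $0<\sigma\le L$, $K\ge1$, $B\ge C$, $N\ge B^2$ and $\sigma\Delta/\varepsilon^2\ge CB$,*
$$T^\star\ge c\,\mathcal L\Delta/\varepsilon^2.$$
*If also $\mathcal L\Delta/\varepsilon^2\ge T_0$, then $T^\star=\Theta(\mathcal L\Delta/\varepsilon^2)$.*

**Implications of Theorem 2.** In this range, no selection rule beats uniform sampling by more than a constant factor in the worst case. This includes the LB-near-optimal distribution of [1], even if it is supplied at no cost. Adding devices gives a linear speedup until $K$ is of order $B$, and at most a constant factor afterwards.

### B. Hard Instances

We reduce Theorem 2 to a geometric property of a family of functions.

**Definition 2 (Resistant family).** Let $\Phi_1,\dots,\Phi_n$ be smooth functions on $\mathbb R^m$ with mean $\Phi$. They are *$T$-resistant* with parameters $\sigma_0,L_0,B_0,\Delta_0\ge1$ if the following hold.

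(a) For all $i$, $-\sigma_0I\preceq\nabla^2\Phi_i\preceq L_0I$ and $\|\nabla\Phi_i\|\le B_0\|\nabla\Phi\|$ everywhere. Also $\Phi(0)-\inf\Phi\le\Delta_0$.

(b) The gradients $\nabla\Phi_i$ are bounded, and $\langle z,\nabla\Phi(z)\rangle\ge-H\|\nabla\Phi(z)\|$ for some $H$ and all $z$.

(c) There is $\delta>0$ with the following property. For any sets $I_1,\dots,I_T\subseteq\{1,\dots,n\}$ of size at most $K$, there are subspaces $\{0\}=V_0\subseteq\dots\subseteq V_T$, and subspaces $V_{t-1}\subseteq W_{t,i}\subseteq V_t$ for $i\in I_t$, such that
$$\Phi_i(z)=\Phi_i(\Pi_{t,i}z)\ \text{ if }\operatorname{dist}(z,W_{t,i})<\delta,\qquad\|\nabla\Phi(z)\|\ge\tfrac12\ \text{ if }\operatorname{dist}(z,V_T)<\delta.$$
Here $\Pi_{t,i}$ is the orthogonal projection onto $W_{t,i}$.

The space $V_t$ contains everything that can be learned in $t$ rounds.

**Lemma 2.** *There is an absolute constant $C_1\ge1$ such that a $T$-resistant family implies $T^\star>T$ whenever*
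$$N\ge n,\qquad B\ge C_1B_0,\qquad\Delta/\varepsilon^2\ge C_1\Delta_0\max\{\sigma_0/\sigma,\ L_0/L\}.$$

The first family forces two kinds of devices to take turns, however many participate.

**Proposition 2.** *For all integers $r\ge2$, $M\ge1$ and $K\ge1$, there is an $M(r-1)$-resistant family of two functions with parameters $(C,\ Cr^2,\ 5r,\ 12M)$.*

The second forces the server to contact many different devices before it can advance.

**Proposition 3.** *For all integers $n\ge4K$ and $M\ge1$, and all $a\in[1,\sqrt n]$, there is an $M\lfloor n/(4K)\rfloor$-resistant family of $n$ functions with parameters $(Ca,\ Cn/a,\ C\sqrt n,\ CM)$.*

## V. Conclusion

We have determined the leading term of the round complexity of federated learning under the assumptions of FOLB, jointly in $L$, $\sigma$, $B$ and $K$. It is attained with uniform sampling and a proximal parameter of order $\sigma B^2$. The lower bound is high-dimensional and does not cover $B$ close to $1$ or networks with fewer than $B^2$ devices. We have not tried to optimize the additive term $T_0$.

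## References

[1] H. T. Nguyen, V. Sehwag, S. Hosseinalipour, C. G. Brinton, M. Chiang, H. V. Poor, "Fast-convergent federated learning," arXiv:2007.13137.

[2] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] T. Li et al., "Federated optimization in heterogeneous networks," arXiv:1812.06127.

[4] S. Vaswani, F. Bach, M. Schmidt, "Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron," AISTATS, 2019.

[5] X.-T. Yuan, P. Li, "On convergence of FedProx: Local dissimilarity invariant bounds, non-smoothness and beyond," arXiv:2206.05187.

[6] Z. Wang, K. Huang, K. H. Johansson, S. Pu, "On federated averaging with partial participation under a general variance condition," arXiv:2611.14239.

[7] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," ICML, 2017.

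[8] C. Fang, C. J. Li, Z. Lin, T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," NeurIPS, 2018.

[9] Z. Li, H. Bao, X. Zhang, P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," ICML, 2021.

[10] G. Lan, Y. Yang, "Accelerated stochastic algorithms for nonconvex finite-sum and multiblock optimization," SIAM J. Optim., 2019.

[11] L. Condat, P. Richtárik, "Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization," arXiv:2509.00737.

[12] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points," Parts I and II, Math. Program., 2020 and 2021.

[13] D. Zhou, Q. Gu, "Lower bounds for smooth nonconvex finite-sum optimization," ICML, 2019.

[14] Y. Peng, Z. Tang, W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.

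[15] Y. Arjevani, O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900.

[16] K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov, "The minimax complexity of federated optimization under interpolation: The role of oracle models," arXiv:2610.38354.

[17] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," NeurIPS, 2022.

[18] B. Woodworth, N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

[19] H. Li, K. Acharya, P. Richtárik, "The power of extrapolation in federated learning," NeurIPS, 2024.

[20] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Accelerated methods for nonconvex optimization," SIAM J. Optim., 2018.

[21] D. Davis, D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," SIAM J. Optim., 2019.

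[22] B. Woodworth, N. Srebro, "An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning," NeurIPS, 2021.

## Appendix

We use one standard fact. If the functions $H_k$ are convex with $\Lambda$-Lipschitz gradients, and their mean $h$ is minimized at $x^*$, then
$$\operatorname{avg}_k\|\nabla H_k(x)-\nabla H_k(x^*)\|^2\le2\Lambda\,(h(x)-h(x^*)).\tag{4}$$
It follows by averaging the inequalities $\|\nabla H_k(x)-\nabla H_k(x^*)\|^2\le2\Lambda[H_k(x)-H_k(x^*)-\langle\nabla H_k(x^*),x-x^*\rangle]$.

### A. Proof of Lemma 1

Let $D=\|w-\bar w\|$ and $d_k=w_k^+-w$. Optimality of $\bar w$ gives $\nabla f(\bar w)=4\sigma(w-\bar w)$. By Assumption 3 and Young's inequality,
$$\begin{aligned}F_k(w_k^+)&\ge F_k(\bar w)+\langle\nabla F_k(\bar w),w-\bar w+d_k\rangle-\tfrac\sigma2\|w-\bar w+d_k\|^2\\&\ge F_k(\bar w)+\langle\nabla F_k(\bar w),w-\bar w\rangle-\tfrac2\mu\|\nabla F_k(\bar w)\|^2-\sigma D^2-\big(\tfrac\mu8+\sigma\big)\|d_k\|^2.\end{aligned}$$
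Add $\frac\mu2\|d_k\|^2$ and average over $k$. We have $\sigma\le\mu/8$ and
$$\tfrac2\mu\operatorname{avg}_k\|\nabla F_k(\bar w)\|^2\le32B^2\sigma^2D^2/\mu=\sigma D^2/2.$$
Therefore
$$g(w)\ge f(\bar w)+\tfrac52\sigma D^2+\tfrac\mu4\operatorname{avg}_k\|d_k\|^2.$$
In particular, $g(w)\ge\inf f$. Since $g\le f$, the minimum in the definition of $\Gamma(w)$ is at most $f(\bar w)+2\sigma D^2$. Subtracting this, and substituting $D=\|\nabla f(\bar w)\|/(4\sigma)$ and $\|d_k\|=\|\nabla G_k(w)\|/\mu$, proves the lemma. ∎

### B. Proof of Proposition 1

Define
$$e_j=v_j-\nabla g(w_j),\qquad\xi_k=\nabla G_k-\nabla g,\qquad h_j(x)=g(x)+\langle e_j,x-w_j\rangle+\rho\|x-w_j\|^2.$$
By (3), each function $G_k+h_j-g$ has Hessian between $\rho I$ and $\Lambda I$, and so does their mean $h_j$. Let $x^*$ minimize $h_j$, and put $h^*=h_j(x^*)$ and $\Gamma_j=h_j(w_j)-h^*$. Apply (4) at $x$ and at $w_j$. Since a variance is at most the second moment,
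$$\operatorname{avg}_k\|\xi_k(x)-\xi_k(w_j)\|^2\le4\Lambda\,(h_j(x)-h^*+\Gamma_j).\tag{5}$$

*Bounding the inner loop.* Condition on $w_j$ and $v_j$, and let $\Psi=h_j(x)-h^*+\frac\rho2\|z-x^*\|^2$. Consider one step, with results $x^+$ and $z^+$. The vector $u$ has conditional mean $p=\nabla h_j(y)$; let $V$ be its conditional variance. Since $\eta\le1/\Lambda$,
$$\mathbb E\,h_j(x^+)\le h_j(y)-\tfrac\eta2\|p\|^2+\tfrac\eta2V.$$
Convexity of the squared norm and the identity $\theta(z-y)=y-x$ give
$$\begin{aligned}\tfrac\rho2\mathbb E\|z^+-x^*\|^2\le{}&\tfrac\rho2(1-\theta)\|z-x^*\|^2+\tfrac\rho2\theta\|y-x^*\|^2\\&+(1-\theta)\langle p,x-y\rangle+\theta\langle p,x^*-y\rangle+\tfrac\eta2(\|p\|^2+V).\end{aligned}$$
Moreover, $\langle p,x-y\rangle\le h_j(x)-h_j(y)$ and $\langle p,x^*-y\rangle\le h^*-h_j(y)-\frac\rho2\|y-x^*\|^2$. Adding these estimates yields
$$\mathbb E\Psi^+\le(1-\theta)\Psi+\eta V.$$
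By smoothness, $\|y-x\|\le\theta\|z-x\|$, $\Lambda\theta^2\le\rho$ and strong convexity,
$$h_j(y)-h^*\le2(h_j(x)-h^*)+\Lambda\|y-x\|^2\le2(h_j(x)-h^*)+\rho\|z-x\|^2\le6\Psi.$$
So (5) gives
$$\eta V\le\frac{4\theta^2q^2}K(6\Psi+\Gamma_j)\le\frac\theta{25}(6\Psi+\Gamma_j),$$
and hence $\mathbb E\Psi^+\le(1-\theta/2)\Psi+\theta\Gamma_j/25$. Initially $\Psi\le2\Gamma_j$. After $\lceil4/\theta\rceil$ steps,
$$\mathbb E\,h_j(w_{j+1})-h^*\le\big(2e^{-2}+\tfrac2{25}\big)\Gamma_j\le\Gamma_j/2.\tag{6}$$

*Bounding the decrease.* Now condition only on $w_0$. With sums over $0\le j<J$, define
$$X=\sum_j\mathbb E\Gamma_j,\qquad Y=\sum_j\mathbb E\Gamma(w_j),\qquad Z=\frac1\rho\sum_j\mathbb E\|e_j\|^2.$$
We have $g\le h_j+\|e_j\|^2/(4\rho)$ and $h_j(w_j)=g(w_j)$. Thus (6) implies
$$\mathbb E\,g(w_J)\le g(w_0)-X/2+Z/4.\tag{7}$$
Strong convexity of $h_j$ also gives
$$\begin{aligned}\Gamma(w_j)&=\max_x\{h_j(w_j)-h_j(x)+\langle e_j,x-w_j\rangle\}\\&\le\Gamma_j+\frac{\|e_j\|^2}{2\rho}+\langle e_j,x^*-w_j\rangle\le2\Gamma_j+\frac{\|e_j\|^2}\rho.\end{aligned}$$
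Hence $Y\le2X+Z$.

*Bounding the estimation error.* Let $D_j^2=\operatorname{avg}_k\|\xi_k(w_{j+1})-\xi_k(w_j)\|^2$. By (5) and (6), $\sum_j\mathbb ED_j^2\le6\Lambda X$. The increments of $e_j$ have conditional mean zero, so
$$\mathbb E\|e_j\|^2\le\frac{\operatorname{avg}_k\|\xi_k(w_0)\|^2}{Jb}+\frac{6\Lambda X}b.$$
For every $j<J$, the triangle inequality and Lemma 1 give
$$\operatorname{avg}_k\|\xi_k(w_0)\|^2\le2\operatorname{avg}_k\|\xi_k(w_j)\|^2+2J\sum_iD_i^2\le8\mu\Gamma(w_j)+2J\sum_iD_i^2.$$
Taking expectations and averaging over $j$ bounds the left side by $8\mu Y/J+12J\Lambda X$. Since $Jq\ge B$,
$$Z\le\frac{8\mu}{\rho Jb}Y+\frac{18J\Lambda}{\rho b}X\le\frac{256Y+18X}{1000}.$$
Together with $Y\le2X+Z$, this gives $Z\le X$ and $Y\le3X$. By (7), $\mathbb E\,g(w_J)\le g(w_0)-Y/12$. Lemma 1 now yields the stated decrease.

*Counting rounds.* We have $q\le7\min\{B,\sqrt\kappa\}$ and $Jq\le8B$, so $b\le8000Bq$. An epoch takes
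$$\lceil Jb/K\rceil+J\lceil b/K\rceil+J\lceil4/\theta\rceil\le CJq(1+B/K)\le CJ\mathcal L/\sigma\tag{8}$$
rounds. ∎

### C. Proof of Theorem 1

By Lemma 1 and $g\le f$, we have $g(w^0)-\inf g\le\Delta$. Summing Proposition 1 over the epochs shows that the selected point $w$ satisfies $\mathbb E\|\nabla f(\bar w)\|^2\le\varepsilon^2/4$. By (8), the epochs take at most $C(\mathcal L\Delta/\varepsilon^2+B+B^2/K)$ rounds.

Condition on $w$, and let $h=f+\rho\|\cdot-w\|^2$. Its components are $3\sigma$-strongly convex with $5L$-Lipschitz gradients, and its minimizer is $\bar w$. By (4) and Assumption 2, the sampled gradient $u$ at $x$ satisfies
$$\mathbb E\|u\|^2\le20L(h(x)-h(\bar w))+2B^2\|\nabla f(\bar w)\|^2/K.$$
Also, $\langle\nabla h(x),x-\bar w\rangle\ge h(x)-h(\bar w)+\frac{3\sigma}2\|x-\bar w\|^2$. Since $\eta_0\le1/(10L)$,
$$\mathbb E\|x^+-\bar w\|^2\le(1-3\sigma\eta_0)\|x-\bar w\|^2+2\eta_0^2B^2\|\nabla f(\bar w)\|^2/K.$$
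The initial distance is $\|\nabla f(\bar w)\|/(4\sigma)$. After the final phase,
$$L^2\,\mathbb E\|\hat w-\bar w\|^2\le\Big(\frac1{16\kappa}+\frac23\Big)\|\nabla f(\bar w)\|^2\le\|\nabla f(\bar w)\|^2.$$
Hence $\mathbb E\|\nabla f(\hat w)\|^2\le4\,\mathbb E\|\nabla f(\bar w)\|^2\le\varepsilon^2$. The final phase takes $O(T_0)$ rounds. Assumption 2 was used only in its averaged form. ∎

### D. Proof of Lemma 2

Subtract a common constant so that $\Phi(0)=0$. For each $i$, give $\lfloor N/n\rfloor$ devices the function $\Phi_i$ multiplied by $N/(n\lfloor N/n\rfloor)\le2$, and call $i$ their type. Give the remaining devices the zero function. Write $\Phi_{(k)}$ for the function of device $k$. These functions have mean $\Phi$.

*Embedding.* Let $U\in\mathbb R^{d\times m}$ have independent $\mathcal N(0,1/d)$ entries. Call $U$ regular if its singular values lie in $[1/2,2]$. This has probability tending to one as $d\to\infty$.

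Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Fix a smooth $\zeta$ that vanishes on $(-\infty,0]$, with $0\le\zeta''\le1$ everywhere and $\zeta''=1$ on $[1,\infty)$. Define
$$P(x)=\zeta(\|x\|-R),\qquad\tilde F_k(x)=\chi(\|x\|/R)\,\Phi_{(k)}(U^\top x)+P(x),\qquad\tilde f=\operatorname{avg}_k\tilde F_k.$$
The radius $R$ is taken large in terms of the family, independently of $d$.

*Checking the assumptions.* Let $U$ be regular. By (b), $\Phi_{(k)}$ grows at most linearly. The derivatives of the cutoff therefore contribute $O(1)$ to the gradient and $O(1/R)$ to the Hessian as $R\to\infty$. Also $0\preceq\nabla^2P\preceq I$. For large $R$ we obtain
$$-C\sigma_0I\preceq\nabla^2\tilde F_k\preceq CL_0I,\qquad\tilde f(0)-\inf\tilde f\le\Delta_0.$$

If $\|x\|\ge2R$, then $\|\nabla P\|\ge R-1$ dominates the other terms. Hence $\|\nabla\tilde f\|\ge1$ and $\|\nabla\tilde F_k\|\le2\|\nabla\tilde f\|$ there.

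If $\|x\|\le2R$, put $z=U^\top x$. The vector $\nabla P$ is a nonnegative multiple of $x$ and vanishes for $\|x\|\le R$. So (b) gives $\langle U\nabla\Phi(z),\nabla P\rangle\ge-(H/R)\|\nabla\Phi(z)\|\|\nabla P\|$. For large $R$,
$$\|\nabla\tilde f(x)\|^2\ge\tfrac19\big(\|\nabla\Phi(z)\|^2+\|\nabla P(x)\|^2\big).\tag{9}$$
By (a), $\|\nabla\tilde F_k\|\le CB_0\|\nabla\tilde f\|$ follows.

Finally, set
$$F_k(w)=\frac{(12\varepsilon)^2}\nu\,\tilde F_k\Big(\frac{\nu w}{12\varepsilon}\Big),\qquad\nu=c\min\{\sigma/\sigma_0,\ L/L_0\}.$$
This multiplies gradients by $12\varepsilon$ and Hessians by $\nu$. For suitable $c$ and $C_1$, Assumptions 1–3 and the gap bound hold. It remains to find a regular $U$ for which the output, in the unscaled variable, has $\|\nabla\tilde f\|\ge1/6$ with probability at least $1/2$. This gives $\mathbb E\|\nabla f(\hat w)\|^2\ge2\varepsilon^2$.

*Limiting the information.* Fix the random seed and one of the finitely many sequences of device selections over $T$ rounds. Take the subspaces from (c) for the selected types.

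Define an auxiliary run with these selections. In round $t$, a device $k$ of type $i$ uses $\Phi_{(k)}(\Pi_{t,i}U^\top x)$ in place of $\Phi_{(k)}(U^\top x)$. A proximal call returns the lexicographically first global minimizer, which exists by coercivity. Devices without a type reveal nothing about $U$. The *probe* of a call is the query point for a gradient call, and the returned point for a proximal call.

By induction, the history after round $t$ depends on $U$ only through its restriction to $V_t$. A probe $x$ of a type $i$ device in round $t$ depends only on $U\Pi_{t,i}$. It is thus independent of $U(I-\Pi_{t,i})$, and Markov's inequality gives
$$\Pr\big[\|x\|\le3R,\ \operatorname{dist}(U^\top x,W_{t,i})\ge\delta\big]\le\frac{9R^2m}{d\delta^2}.$$
The same bound holds for the output, with $V_T$ in place of $W_{t,i}$.

The number of selection sequences and the number of probes do not depend on $d$. For large $d$, with probability at least $1/2$ over $U$ and the seed, $U$ is regular and none of these events occurs for any sequence.

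In that case, by (c), the true and auxiliary losses agree near every probe. For $\|x\|>3R$, both equal $P$. Values and gradients therefore coincide. An auxiliary proximal answer is a stationary point of the true local problem, which is strongly convex, so it is the true answer.

The true run thus equals the auxiliary run for whichever sequence it selects. By (c), (9) and the bound for $\|x\|\ge2R$, its output has $\|\nabla\tilde f\|\ge1/6$. Averaging over $U$ gives the required matrix. ∎

### E. Proof of Proposition 2

In this proof and the next, $\psi$ is a fixed smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We put $\lambda(x)=\int_0^x\psi$, which is convex and nonnegative. Coordinates are grouped into stages $j=1,\dots,M$, and $\nabla_j$ is the gradient with respect to stage $j$.

*Construction.* Stage $j$ has coordinates $z_{j,1},\dots,z_{j,2r}$. Define
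$$p_{j,i}=\sqrt r\,z_{j,i},\qquad\pi_j=\frac1r\sum_{i>r}\psi(p_{j,i}-1),\qquad\pi_0=1,\qquad p_{j,0}=6\pi_{j-1}.$$
For $1\le i\le2r$, define the link and its tension by
$$\ell_{j,i}=\tfrac1r\lambda\big(r(p_{j,i-1}-p_{j,i})-1\big),\qquad\tau_{j,i}=\psi\big(r(p_{j,i-1}-p_{j,i})-1\big).$$
The family consists of the two functions
$$\Phi_\pm=\Phi\pm\sum_j\sum_{i\ge2}(-1)^i\ell_{j,i},\qquad\text{where}\quad\Phi=\sum_j\Big(\sum_i\ell_{j,i}-6\pi_j\Big).$$
Thus $\Phi_+$ omits the odd links with $i\ge3$, and $\Phi_-$ omits the even links.

*Condition (a).* The gradient and Hessian of $\pi_j$ have norm at most $C$. Links with $i\ge2$ are convex. The Hessian of $\ell_{j,1}$ is a positive semidefinite matrix plus $6\tau_{j,1}\nabla^2\pi_{j-1}$. Every link has Hessian at most $Cr^2I$, and each coordinate enters at most three links. Hence $-CI\preceq\nabla^2\Phi_\pm\preceq Cr^2I$. Also $\Phi(0)\le6$ and $\Phi\ge-6M$.

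With the convention $\tau_{j,2r+1}=\tau_{M+1,1}=0$,
$$-\frac{\partial\Phi}{\partial p_{j,i}}=\tau_{j,i}-\tau_{j,i+1}+\beta_{j,i},\qquad\beta_{j,i}=6(1-\tau_{j+1,1})\frac{\partial\pi_j}{\partial p_{j,i}}\ge0.$$
Summing from $i$ to $2r$ and applying Cauchy–Schwarz gives
$$\tau_{j,i}+\sum_{l\ge i}\beta_{j,l}\le\sqrt2\,\|\nabla_j\Phi\|.\tag{10}$$
It follows that
$$\|\nabla\Phi_\pm-\nabla\Phi\|^2\le r\sum_{j,i}(\tau_{j,i}+\tau_{j,i+1})^2\le16r^2\|\nabla\Phi\|^2.$$
So we may take $B_0=5r$.

*Condition (b).* The gradients are bounded. Summation by parts gives
$$\langle z,\nabla\Phi\rangle=\sum_j\Big(\sum_{i\ge2}\tau_{j,i}(p_{j,i-1}-p_{j,i})-\tau_{j,1}p_{j,1}-\sum_i\beta_{j,i}p_{j,i}\Big).$$
The first inner sum is nonnegative. If $\tau_{j,1}>0$ then $p_{j,1}<6$, and if $\beta_{j,i}>0$ then $p_{j,i}<2$. By (10), the total is at least $-6\sqrt{2M}\,\|\nabla\Phi\|$.

*Condition (c).* Suppose that all tensions are below $1$. Then $p_{j,i-1}-p_{j,i}<2/r$ for every link, so $p_{j,i}>6\pi_{j-1}-4$. Induction from $\pi_0=1$ gives $\pi_j=1$ for all $j$. Hence $\pi_M<1$ forces some tension to equal $1$, and then $\|\nabla\Phi\|\ge1/\sqrt2$ by (10).

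Assign $r-1$ consecutive rounds to each stage. Let round $t$ be the $u$-th round of stage $j$. Let $W_{t,\pm}$ be spanned by all earlier stages and the first $l$ coordinates of stage $j$, where $l\in\{u,u+1\}$ is even for $+$ and odd for $-$. Let $V_t$ be the larger of these two spaces. In the last round of a stage $j<M$, enlarge $V_t$ to contain all of stage $j$.

Take $\delta=1/(2r^{3/2})$. Within distance $\delta$ of $W_{t,\pm}$, the coordinates outside that space have $|p|<1/(2r)$. Since $l\le r$, we get $\pi_j=\dots=\pi_M=0$. The link $\ell_{j,l+1}$ is absent from $\Phi_\pm$, and all later links vanish. So $\Phi_\pm$ depends there only on the coordinates of $W_{t,\pm}$. Near the final space $V_T$ we have $\pi_M=0$, which gives the gradient bound. ∎

### F. Proof of Proposition 3

*Construction.* Put $s=\sqrt n$. Stage $j$ has coordinates $z_{j,1},\dots,z_{j,n}$. Define
$$p_{j,i}=sz_{j,i},\qquad\pi_j=\frac1n\sum_i\psi(p_{j,i}-1),\qquad\pi_0=1,$$
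$$\alpha_j=\psi(4\pi_j-1),\qquad\beta_j=\psi(4\pi_j-2),\qquad y_j=-3+7\beta_{j-1}(1-\beta_j).$$
The functions $\pi_j,\alpha_j,\beta_j,y_j$ have gradients and Hessians of norm at most $C$.

Fix a smooth $\varphi$ with $0\le\varphi'\le1$, $\varphi(p)=p$ on $[-2,2]$, and $\varphi'=0$ outside $[-3,3]$. Then $|\varphi|\le3$. Let
$$\omega(y,p)=a\,[\lambda(y-p/a)-\lambda(y)].$$
It satisfies $|\omega|\le|p|$, $|\partial_y\omega|\le C\min\{|p|,a\}$ and $\partial_p\omega=-\psi(y-p/a)$. Moreover, $\omega(-3,p)=0$ for $p\ge-3$.

With an absolute constant $C_0$ chosen below, define
$$\Phi=\sum_j\Big\{\frac1n\sum_i\big[\omega(y_j,\varphi(p_{j,i}))-\alpha_j\varphi(p_{j,i})\big]-C_0\pi_j+\frac1s\sum_i\lambda(-p_{j,i}-1)\Big\},$$
$$\Phi_i=\Phi+\sum_jE_{j,i},\qquad E_{j,i}=\omega(y_j,p_{j,i})-\frac1n\sum_l\omega(y_j,p_{j,l}).$$
The mean of the $\Phi_i$ is $\Phi$. The last sum in $\Phi$ is nonnegative and vanishes at the origin. The other terms are bounded by $C$ per stage. Hence $\Phi(0)-\inf\Phi\le CM$.

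*Bounding the Hessians.* Let $\mathbf e$ be the coordinate vector of $z_{j,i}$. The Hessian of $a\lambda(y_j-p_{j,i}/a)$ is
$$a\psi'\,vv^\top+a\psi\,\nabla^2y_j,\qquad v=\nabla y_j-\frac sa\mathbf e,$$
with $\psi$ and $\psi'$ evaluated at $y_j-p_{j,i}/a$. It lies between $-CaI$ and $CaI+C(n/a)\mathbf e\mathbf e^\top$. The Hessian of $a\lambda(y_j)$ has norm at most $Ca$.

Since $a\le n/a$, a single term $\omega(y_j,p_{j,i})$ has Hessian between $-CaI$ and $C(n/a)I$. The average of these terms over $i$ has Hessian of norm at most $Ca$. The bound on the average persists with $\varphi(p_{j,i})$ in place of $p_{j,i}$. That substitution multiplies the $\mathbf e$ term of $v$ by $\varphi'$ and adds a diagonal matrix of norm at most $C$ to the average.

The last sum in $\Phi$ is convex, with Hessian at most $CsI\preceq C(n/a)I$. The remaining terms of a stage have Hessian of norm at most $C$. The terms of stage $j$ involve only stages $j-1$ and $j$. Therefore $-CaI\preceq\nabla^2\Phi_i\preceq C(n/a)I$.

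*Bounding the global gradient.* The averaged square brackets in $\Phi$ depend on $\pi_j$ through $y_j$, $y_{j+1}$ and $\alpha_j$. Their total derivative with respect to $\pi_j$ is bounded by an absolute constant, which we take as $C_0$. Since $\partial\pi_j/\partial z_{j,i}\ge0$,
$$-\frac{\partial\Phi}{\partial z_{j,i}}\ge\frac1s\Big[\psi\Big(y_j-\frac{\varphi(p_{j,i})}a\Big)+\alpha_j\Big]\varphi'(p_{j,i})+\psi(-p_{j,i}-1)\ge0.\tag{11}$$
This partial derivative vanishes when $p_{j,i}\ge3$. Hence $\langle z,\nabla\Phi\rangle\ge-3\|\nabla\Phi\|_1$. All the gradients are bounded, so (b) holds.

We claim that $\|\nabla_j\Phi\|\ge1/2$ in each of these cases:

1. some $p_{j,i}\le-2$;
2. $\pi_j\le3/4$, and either $\pi_{j-1}\ge3/4$ or $\pi_j\ge1/2$.

Case 1 is immediate from (11). In case 2, either $\pi_j\ge1/2$ and $\alpha_j=1$, or $\pi_j<1/2$ and $y_j=4$. The square bracket in (11) is then at least $1$. At least $n/4$ coordinates have $p_{j,i}<2$. Unless case 1 applies, each of them has $\varphi'(p_{j,i})=1$ and contributes at least $1/n$ to $\|\nabla_j\Phi\|^2$. This proves the claim.

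*Bounding the dissimilarity.* We have $\|\nabla E_{j,i}\|\le C(a+s)\le Cs$. On the support of $E_{j,i}$, either some $p_{j,l}\le-3$, or both $\pi_{j-1}\ge1/2$ and $\pi_j\le3/4$.

In the first situation, case 1 applies to stage $j$. In the second, case 2 applies to stage $j$ if $\pi_{j-1}\ge3/4$, and to stage $j-1$ otherwise. So at any point, at most $8\|\nabla\Phi\|^2$ indices $j$ have $\nabla E_{j,i}\ne0$. Each coordinate enters at most two of the functions $E_{1,i},\dots,E_{M,i}$. It follows that $\|\nabla\Phi_i\|\le Cs\|\nabla\Phi\|$, which completes (a).

*Condition (c).* Assign $\lfloor n/(4K)\rfloor$ consecutive rounds to each stage. For a round $t$ of stage $j$, let $I$ be the set of types selected so far during that stage, including round $t$. Then $|I|\le n/4$. Let $W_{t,i}$ and $V_t$ be spanned by all earlier stages and the coordinates $z_{j,l}$ with $l\in I$. In the last round of a stage $j<M$, enlarge $V_t$ to contain all of stage $j$.

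Take $\delta=1/s$. Within distance $\delta$ of $W_{t,i}$, all other coordinates have $|p|<1$. Thus $\pi_j\le1/4$, $\alpha_j=\beta_j=0$, and every term belonging to a later stage vanishes.

For $l\notin I$, the coordinate $p_{j,l}$ enters $\Phi_i$ only through
$$\tfrac1n\big[\omega(y_j,\varphi(p_{j,l}))-\omega(y_j,p_{j,l})\big]=0.$$
Here we used $i\in I$. So $\Phi_i$ depends there only on the coordinates of $W_{t,i}$.

Near $V_T$ we have $\pi_M\le1/4$. Case 2 applies to the first $j$ with $\pi_j\le3/4$, so $\|\nabla\Phi\|\ge1/2$. ∎

### G. Proof of Theorem 2

First apply Proposition 2 with
$$r=\max\big\{2,\ \lfloor\min\{B/(5C_1),\sqrt\kappa\}\rfloor\big\},\qquad M=\lfloor c\,\sigma\Delta/\varepsilon^2\rfloor.$$
For $B\ge10C_1$, we have $5C_1r\le B$ and $r^2/L\le4/\sigma$. The conditions of Lemma 2 hold for small $c$, and the hypothesis on $\varepsilon$ ensures $M\ge1$. Hence
$$T^\star>M(r-1)\ge c\min\{B,\sqrt\kappa\}\,\frac{\sigma\Delta}{\varepsilon^2}.\tag{12}$$

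Next let $n=\lfloor c'B^2\rfloor\le N$. Here $c'\le1$ is an absolute constant small enough that the family of Proposition 3 satisfies $C_1B_0\le B$. If $n<4K$, then $B/K\le C$, and (12) already proves the lower bound.

Otherwise, apply Proposition 3 with
$$a=\max\{1,\sqrt{n/\kappa}\},\qquad M=\lfloor c\,\sigma\Delta/(a\varepsilon^2)\rfloor.$$
We have $n/(aL)\le a/\sigma$. Also $M\ge1$, because $a\le B$ and $\sigma\Delta/\varepsilon^2\ge CB$. Lemma 2 gives
$$T^\star>M\Big\lfloor\frac n{4K}\Big\rfloor\ge c\,\frac n{aK}\,\frac{\sigma\Delta}{\varepsilon^2}\ge c\,\frac BK\min\{B,\sqrt\kappa\}\,\frac{\sigma\Delta}{\varepsilon^2}.\tag{13}$$
Since $\sigma\min\{B,\sqrt\kappa\}=\min\{\sigma B,\sqrt{\sigma L}\}$, averaging (12) and (13) gives $T^\star\ge c\,\mathcal L\Delta/\varepsilon^2$.

FedEnv is a federated algorithm with $Q=2$, so the matching upper bound follows from Theorem 1. ∎
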